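# Imitation need not settle: noise-induced cycles and chaos in communities of adaptive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities of agents that adapt to reduce their mutual Kullback–Leibler divergences have been proposed as a route to criticality. In the cases studied so far, the community climbs or descends the Fisher information. Here we ask which other motions imitation can produce. We consider the Langevin model of Hidalgo et al. for infinitely many agents, with a polynomial potential whose coefficients are non-negative, and we exclude pure competition. Two rules are special: full cooperation has a Lyapunov function, and neutralism with a linear potential conserves the centroid. We prove that every other rule is universal. Given a continuous vector field on a compact subset of $\mathbb R^d$, we construct an exponential family with almost constant Fisher information in which the centroid follows that field, slowed down, to any prescribed accuracy in velocity. This takes $d$ parameters if the divergence is divided by a large constant. With two more parameters, and initial states symmetric in them, it holds for the unscaled divergence at every positive noise level. Periodic solutions and symbolic chaos follow, although the same communities freeze without noise. Suitable finite communities of binary agents reproduce these motions on any finite time interval.

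## 1. Introduction

Many biological systems show statistical signatures of a nearby phase transition [1,2], and a basic problem is to explain what could keep them there. One answer comes from information theory. Hidalgo et al. [3] gave each member of a community a Gibbs distribution and rewarded the members whose distributions best describe the others. Since the Kullback–Leibler divergence is asymmetric, agents with larger Fisher information have an advantage, and the Fisher information is large near critical points [4]. Hidalgo, Grilli, Suweis, Maritan and Muñoz [5] then turned this idea into a Langevin model that interpolates between competition and cooperation. Using a moment expansion and simulations, they found that the community drifts either towards the peak of the Fisher information or away from it.

In both outcomes the community behaves like a particle on a landscape. Yet the forces do not in general derive from a potential, as remarked in [5]. Non-reciprocal forces are a known source of oscillations [6], and adaptive agents with conflicting payoffs can be chaotic [7]. The asymmetry here is of a restricted kind, however. The agents are identical, an isolated agent has no drift, and, once the rule is fixed, all the forces are determined by one convex function. It is therefore natural to ask which motions a community can perform by imitation alone.

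The closest rigorous results concern other mean-field diffusions. Scheutzow [8] showed that noise can create periodic behaviour. Giacomin, Pakdaman, Pellegrin and Poquet [9] obtained any generic flow on a circle as the collective dynamics of suitable active rotators. Luçon and Poquet [10] proved a reduction to the centroid in any dimension, and used it to produce oscillations and to transfer persistent dynamical structures from one unit to the population. More recently, Mourrat and Pillaud-Vivien [11] found oscillating solutions of mean-field descent–ascent in a zero-sum game. In [9,10] the collective velocity is an average of a drift given to each unit, while in [11] the cycle already exists without noise. Our examples have neither feature.

In this paper we classify the imitation rules of [5] whose potential is a polynomial with non-negative coefficients, leaving aside pure competition. Apart from two special cases, each rule can make an infinite community follow any prescribed flow approximately, provided that the internal distributions are chosen for the purpose. The mechanism is a fine ripple on the log-partition function. The community averages out its linear effect, while its quadratic effect is a stress tensor that pushes the centroid in a direction we can choose. We borrow the slow–fast viewpoint from [9,10]. The use of rapid oscillations to create a prescribed quadratic tensor goes back to Nash [12] and, for fluid stresses, to De Lellis and Székelyhidi [13].

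Sections 2 and 3 fix the notation and the model. Section 4 gives the classification, an explicit equation for the centroid, and the consequences for cycles and chaos. Section 5 removes a rescaling of the divergence and returns to finitely many binary agents. The longer derivations are in the appendices.

## 2. Mathematical preliminaries

**Exponential families.** An agent with parameter $x$ has a vector of observables $\phi$ distributed as

$$
P(d\phi|x)=\frac{e^{x\cdot\phi}P_0(d\phi)}{Z(x)}. \tag{1}
$$

For an agent made of $M$ binary units, $P_0$ is the law of $\phi(s)$ with $s$ uniform on $\{0,1\}^M$. This is the family of [5], up to the sign of $\phi$. We also allow continuous $P_0$.

**Divergence and Fisher information.** Choose a unit of information $L\ge1$ and put $\psi=L^{-1}\log Z$. In this unit, the divergence $\mathrm{KL}(P(\cdot|y)\,\|\,P(\cdot|x))$ and the Fisher information are

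$$
D(y,x)=\psi(x)-\psi(y)-\nabla\psi(y)\cdot(x-y),\qquad \chi=\nabla^2\psi. \tag{2}
$$

The convention of [5] is $L=1$. Taking $L$ large amounts to measuring information per unit of system size.

We call a model *$\eta$-flat* if $\psi$ has bounded third derivatives and $\sup_x\|\chi(x)-I\|\le\eta$. For small $\eta$, its Fisher information has no appreciable peak.

Throughout, $z=x-y$ and $q=|z|^2/2$. A tilde marks an independent copy of a random variable, $\|\cdot\|_n$ is the $L^n$ norm, and $S:S_1=\operatorname{tr}(SS_1)$ for symmetric matrices. On a radial function of $\xi$, a prime means differentiation with respect to $|\xi|^2/2$.

## 3. Model

An *imitation rule* consists of a symmetry coefficient $0<\nu\le1$ and a potential

$$
V(D)=\sum_{j=1}^pc_jD^j,\qquad c_j\ge0,\quad c_p>0. \tag{3}
$$

This class contains $D$ and $D^2/2$, the potentials simulated in the main text of [5]. Put $\lambda=2\nu-1$. Agents compete if $\lambda<0$, are neutral if $\lambda=0$, and cooperate if $\lambda>0$. The cost paid by $x$ against $y$ is $V^\nu(y,x)=V(D(y,x))+\lambda V(D(x,y))$, and the force $F=-\nabla_xV^\nu$ is

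$$
F(y,x)=-V'(D(y,x))\,[\nabla\psi(x)-\nabla\psi(y)]-\lambda V'(D(x,y))\,\chi(x)z. \tag{4}
$$

A community of $N$ agents evolves by

$$
dx^i=\frac1N\sum_jF(x^j,x^i)\,dt+\sqrt{2T}\,dB^i. \tag{5}
$$

For $N=\infty$, a typical agent obeys

$$
dX_t=\int F(y,X_t)\rho_t(dy)\,dt+\sqrt{2T}\,dB_t,\qquad \rho_t=\operatorname{law}(X_t). \tag{6}
$$

We study the centroid $\mu(t)=\mathbb EX_t$. Solutions are understood to have moments of all orders, locally bounded in time. Initial laws belong to the class $\mathcal P_\Lambda$ defined by

$$
\|X-\mathbb EX\|_n\le\Lambda n^{1/(2p)}\qquad\text{for all }n\ge2. \tag{7}
$$

It contains every consensus and every cloud of diameter at most $\Lambda$.

**Lemma 1.** *Fix the rule, the dimension and $T\ge0$. There are $\eta_0,\Lambda_0>0$ such that the following holds in every $\eta$-flat model with $\eta\le\eta_0$, for every $\Lambda\ge\Lambda_0$.*

*(a) Each initial law in $\mathcal P_\Lambda$ gives a unique solution of (6). It stays in $\mathcal P_\Lambda$ and depends continuously on the initial law in the quadratic Wasserstein distance, uniformly on bounded time intervals.*

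*(b) If $T=0$, the community converges to a fixed consensus, and $\int_0^\infty|\dot\mu|\,dt\le C\eta\|X_0-\mu(0)\|_2$.*

The proof is in Appendix A. By (b), any lasting motion in these models is created by the noise. From now on $T>0$ and $\Lambda\ge\Lambda_0$ are fixed.

Our reference model is the Gaussian family $\psi=|x|^2/2$. Its force is reciprocal:

$$
F_0=-(1+\lambda)\nabla W(z),\qquad W(z)=V(|z|^2/2).
$$

The free energy $T\int\rho\log\rho+\frac{1+\lambda}2\iint W\rho\rho$ has a unique centred minimizer $g$, because $W$ is strictly convex [14,15]. It is therefore radial, and it satisfies

$$
g\propto e^{-\theta\Phi},\qquad \Phi=W*g,\qquad \theta=(1+\lambda)/T. \tag{8}
$$

Here $\Phi$ is a polynomial of degree $p$ in $|\xi|^2/2$ with leading coefficient $c_p$. Every translate $g_a=g(\cdot-a)$ is stationary. We shall perturb $\psi$ so that the community moves slowly through these states.

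## 4. Analytical results

### 4.1. Community dynamics

Let $v$ be a continuous vector field on a compact set $Q\subset\mathbb R^d$. We say that the community *follows $v$ with accuracy $\varepsilon$* if there are $\kappa,t_0>0$, with $\kappa t_0\le\varepsilon$, such that every solution starting in $\mathcal P_\Lambda$ satisfies

$$
\begin{aligned}
|\mu(t)-\mu(0)|&\le\varepsilon &&\text{for }t\le t_0,\\
|\kappa^{-1}\dot\mu(t)-v(\mu(t))|&\le\varepsilon &&\text{for all }t\ge t_0\text{ with }\mu(t)\in Q.
\end{aligned} \tag{9}
$$

There is no upper limit on $t$. Call a rule *exceptional* if $\nu=1$, or if $\nu=1/2$ and $V$ is linear.

**Theorem 1.**

*(a) For an exceptional rule, $\int_0^\infty|\dot\mu|^2dt<\infty$ in every $\eta_0$-flat model and for every initial law in $\mathcal P_\Lambda$ of finite entropy.*

*(b) For any other rule, and any $d$, $Q$, $v$ and $0<\varepsilon\le\eta_0$, there are a unit $L$ and an $\varepsilon$-flat exponential family with $d$ parameters in which the community follows $v$ with accuracy $\varepsilon$.*

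For $V=D^p/p$, using the unit $L$ is equivalent, after a change of time scale, to using the unscaled divergence at noise level $L^pT$.

Part (a) collects known facts. For neutral agents with linear $V$, the force is antisymmetric and $\mu$ is constant [5]. For $\nu=1$, the cost is symmetric and the usual H-theorem applies [15]. Writing $b=\int F(y,\cdot)\rho(dy)$, it gives

$$
\frac d{dt}\Big[T\!\int\rho\log\rho+\frac12\iint V^\nu\rho\rho\Big]
=-\int|b-T\nabla\log\rho|^2\rho\le-|\dot\mu|^2.
$$

The bracket is bounded below, since $V^\nu\ge0$ and the variance is bounded. This proves (a). We now turn to (b).

### 4.2. An explicit equation for the centroid

Take finitely many non-zero vectors $e_j$, with $e_i\ne\pm e_j$ for $i\neq j$, and smooth amplitudes $A_j$ that are bounded together with each of their derivatives. Define a ripple of frequency $k$ and its stress by

$$
w(x)=\sqrt2\sum_jA_j(x)\cos(k\,e_j\cdot x),\qquad R(x)=\sum_jA_j(x)^2\,e_j\otimes e_j. \tag{10}
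$$

The local average of $\nabla w\otimes\nabla w$ is approximately $k^2R$. With $\Gamma=V'(|\cdot|^2/2)*g$, introduce the matrix

$$
\mathsf H=\frac12\Big(\nabla^2\Phi-\Gamma I-\frac\lambda T\nabla\Phi\otimes\nabla\Phi\Big) \tag{11}
$$

and the vector field

$$
(v_R)_\alpha(a)=\int R(a+\xi):\big[g\,\partial_\alpha\mathsf H+\lambda\,\mathsf H\,\partial_\alpha g\big](\xi)\,d\xi. \tag{12}
$$

**Proposition 2.** *Fix the $A_j$ and $e_j$. There are an integer $m\ge4$ and a constant $C$ with the following property for all sufficiently large $\ell$ and all $1\le k\le\ell$. Put $\delta=\ell^{-m}$, and let $\psi$ have bounded third derivatives and satisfy*

$$
\sup_x\|\nabla^2\psi-I-\delta\nabla^2w\|\le\delta^2. \tag{13}
$$

*Consider a solution starting in $\mathcal P_\Lambda$ and a time $t\ge\ell$. Suppose that, at $a=\mu(t)$,*

$$
\Big|\int\xi^\beta\,\partial^\gamma w(a+\xi)\,g(\xi)\,d\xi\Big|\le\delta
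\qquad\text{for all multi-indices }|\beta|\le4p,\ |\gamma|\le1. \tag{14}
$$

*Then*

$$
\Big|\frac{\dot\mu(t)}{\delta^2k^2}-v_R(\mu(t))\Big|\le\frac Ck. \tag{15}
$$

The proof is in Appendix B. Condition (14) says that the community averages out the linear effect of the ripple.

For neutral agents with $V=D^2/2$, the matrix $\mathsf H$ is $\frac12\xi\otimes\xi$ plus a constant. Hence

$$
v_R(a)=\int R(a+\xi)\,\xi\,g(\xi)\,d\xi,
$$

which is a smoothed divergence of $R$. Formula (12) also displays the exceptional rules. If $\lambda=1$, the bracket is a total derivative and $v_R$ is a gradient. If $\lambda=0$ and $V$ is linear, then $\mathsf H=0$. There is no other obstruction:

**Lemma 3.** *If the rule is not exceptional, the fields $v_R$ obtained from trigonometric polynomials $A_j$ are dense in $C(Q,\mathbb R^d)$.*

Trigonometric polynomials may have arbitrary real frequencies. The lemma is proved in Appendix C.

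*Proof of Theorem 1(b).* Choose $R$ with $|v_R-v|\le\varepsilon/2$ on $Q$, and take $\ell=k$. Since $g$ is a Schwartz function, repeated integration by parts shows that the integrals in (14) decay faster than every power of $k$, uniformly in $a$. Thus (14) holds everywhere for large $k$.

Any $\psi$ as in (13) is $C\delta k^2$-flat, and $|\dot\mu|\le C\delta k^2$ at all times by (A.1) below. For large $k$, Proposition 2 therefore gives (9) with $\kappa=\delta^2k^2$ and $t_0=\ell$.

It remains to find an exponential family satisfying (13). Let $\bar\psi=|x|^2/2+\delta w$. Its Legendre transform $\bar\psi^*$ has bounded third derivatives and Hessian between $I/2$ and $2I$. Take $\phi=Ly$, where $y$ has reference density proportional to $e^{-L\bar\psi^*(y)}$. Under $P(\cdot|x)$, the variable $\zeta=\sqrt L\,(y-\nabla\bar\psi(x))$ has unnormalized density

$$
\exp\Big(-\tfrac12\zeta\cdot(\nabla^2\bar\psi(x))^{-1}\zeta+O(|\zeta|^3/\sqrt L)\Big)\le e^{-|\zeta|^2/4}.
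$$

Hence $\nabla^2\psi=\operatorname{Cov}\zeta$ converges to $\nabla^2\bar\psi$ uniformly on $\mathbb R^d$ as $L\to\infty$. The third derivatives of $\psi$ are $\sqrt L$ times the third cumulants of $\zeta$, so they are bounded. Any sufficiently large $L$ will do. ∎

### 4.3. Cycles and chaos

**Corollary 4.** *For every non-exceptional rule, the models of Theorem 1(b) include the following.*

*(a) A two-parameter model in which every community starting in $\mathcal P_\Lambda$ with $3/4\le|\mu(0)|\le5/4$ circles the origin forever, and (6) has a non-stationary, exactly periodic solution.*

*(b) A three-parameter model with two disjoint compact windows $Q_0,Q_1$ in a half-plane and the following property. For every sequence $(\sigma_n)_{n\ge0}$ of zeros and ones, there is an initial consensus whose centroid revolves forever around the edge of the half-plane and makes its $n$-th passage through $Q_{\sigma_n}$.*

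*Proof.* (a) Take $v(a)=(1-|a|^2)a+(-a_2,a_1)$ on $|a|\le2$, with $\varepsilon$ small. After $t_0$, and in the slow time $\kappa t$, the radius $r=|\mu|$ has velocity within $\varepsilon$ of $r(1-r^2)$. It therefore stays in $[1/2,3/2]$, where the angular velocity is within $2\varepsilon$ of $1$.

Describe a law with centroid $(r,0)$ by $r$ and its centred version. The pairs with $r\in[3/4,5/4]$ and centred law in $\mathcal P_\Lambda$ form a compact convex set. Evolution through one revolution maps this set into itself. The map is continuous by Lemma 1 and because the angle increases strictly after $t_0$. The Schauder–Tychonoff theorem gives a fixed point, which is a periodic solution.

(b) Take a smooth field on a solid torus, with angular velocity $1$, whose return map $f$ is Smale's horseshoe [16]. In suitable coordinates $(u_1,u_2)$ on the half-plane, there are disjoint rectangles $Q_i=J_i\times[-1,1]$, with $J_i\subset[-1,1]$, such that $f(Q_i)\subset\{|u_2|\le1/2\}$. Moreover, $f$ sends one vertical side of $Q_i$ into $\{u_1\le-2\}$ and the other into $\{u_1\ge2\}$.

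For small $\varepsilon$, (9) and Gronwall's inequality show that successive passage points obey $|P_{n+1}-f(P_n)|\le1/4$ whenever $P_n\in Q_0\cup Q_1$. We now use the usual crossing argument [17]. Start from the segment of consensus states $J_{\sigma_0}\times\{0\}$. Suppose that, on a compact subsegment, $P_n$ traces a continuous path in $Q_{\sigma_n}$ between its vertical sides. Then $P_{n+1}$ traces a continuous path in $|u_2|\le3/4$ from $u_1<-1$ to $u_1>1$. On a smaller subsegment it therefore crosses $Q_{\sigma_{n+1}}$ in the same way. The nested subsegments have a common point. ∎

## 5. Generalization: prescribed noise and binary agents

Theorem 1 uses a large unit $L$, so one might suspect that the effect needs strong noise. Two auxiliary parameters show that it does not. Write $x=(x_\parallel,x_\perp)\in\mathbb R^d\times\mathbb R^2$.

**Theorem 5.** *Take $L=1$, any $T>0$ and any non-exceptional rule. For every $d$, $Q$, $v$ and $0<\varepsilon\le\eta_0$, there is an $\varepsilon$-flat exponential family with $d+2$ parameters with the following property. For all initial laws in $\mathcal P_\Lambda$ invariant under $x_\perp\mapsto-x_\perp$, we have $\mu_\perp=0$, and $\mu_\parallel$ satisfies (9). Consequently, Corollary 4 holds within this class of initial laws, with four and five parameters respectively.*

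*Proof.* Let $n=4p+2$ and

$$
Y(x_\perp)=\int_0^{2\pi}\cos(n\tau)\cos\big(x_\perp\cdot(\cos\tau,\sin\tau)\big)\,d\tau.
$$

In polar coordinates $(r,\vartheta)$, this is a non-zero multiple of $J_n(r)\cos n\vartheta$, with $J_n$ the Bessel function. It is even, and bounded together with each of its derivatives.

Use (10) with amplitudes $Y(x_\perp)A_j(x_\parallel)$ and vectors $e_j\in\mathbb R^d\times\{0\}$. Appendix C shows that trigonometric polynomials $A_j$ can be chosen so that $(v_R)_\parallel(\cdot,0)$ is within $\varepsilon/2$ of $v$ on $Q$.

If $a_\perp=0$, the integrals in (14) vanish exactly. Indeed, $w$ and its first derivatives contain only angular harmonics of order at least $4p+1$ in $x_\perp$, whereas $\xi^\beta g$ contains only orders up to $4p$. We may therefore fix $k$ with $C/k\le\varepsilon/2$ in (15), and then take $\ell$ as large as we please.

Both $w$ and $w^2$ are superpositions of plane waves with bounded frequencies and finite total weight. Thus the backward heat flow

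$$
f=e^{-\nabla^2/2}\big(\delta w+\tfrac12\delta^2w^2\big)
$$

is well defined, and $|f|<1$ for large $\ell$. Let $P_0$ be proportional to $1+f$ times the standard Gaussian law. Completing the square gives, up to a constant,

$$
\psi(x)=\tfrac12|x|^2+\log\big(1+\delta w+\tfrac12\delta^2w^2\big).
$$

For fixed $k$, its Hessian is $I+\delta\nabla^2w+O(\delta^3)$, so (13) holds. The model is even in $x_\perp$. By uniqueness, symmetric laws stay symmetric, and $\mu_\perp=0$. Proposition 2 now gives (9) as before. The proof of Corollary 4 applies unchanged to symmetric laws. ∎

Finally, we return to the finite system of [5].

**Proposition 6.** *Fix a model from Theorem 1(b) or Theorem 5, a solution starting in $\mathcal P_\Lambda$, a time $t_1$ and $\varepsilon_1>0$. For every sufficiently large $N$, there are $M$ and observables $\phi$ on $\{0,1\}^M$, both depending on $N$, with the following property. Run (5) for these binary agents, with the same $V,\nu,T,L$ and independent initial parameters of law $\rho_0$. With probability at least $1-\varepsilon_1$, their centroid stays within $\varepsilon_1$ of $\mu(t)$ throughout $[0,t_1]$.*

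The proof is in Appendix D. In particular, finite binary communities can perform any given number of revolutions, or any finite sequence of passages through the two windows.

## 6. Discussion

Among the rules (3) with $\nu>0$, only full cooperation and linear neutralism restrict the motion of the centroid in flat models. Any partial degree of competition or cooperation allows arbitrary flows, and so does any nonlinearity of the potential for neutral agents. This includes the neutral rule $V=D^2/2$ used in [5] to illustrate convergence to criticality.

There is no conflict with the simulations of [5]. The expansion used there assumes that $\chi$ varies little across the community and can be replaced by its first Taylor coefficients. In our models its variation is tiny but rapid, so those coefficients do not describe what the agents experience. The landscape picture thus depends on the internal distributions as well as on the imitation rule.

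Our families are built for the purpose, and the motion they produce is very slow. We do not know whether the mean-field Ising family can oscillate. Pure competition, $\nu=0$, is not covered because the Gaussian reference force then vanishes. For binary agents we have proved only a finite-time statement. It would be interesting to find a familiar spin model in which the stress (12) is large enough to be seen directly.

## Appendix A. Proof of Lemma 1

In an $\eta$-flat model, $D=(1+O(\eta))q$. Hence (4) gives

$$
|F-F_0|\le C\eta\,V'(q)|z|,\qquad |\nabla F|\le C_\psi(1+|z|)^{2p-1}. \tag{A.1}
$$

Since $F_0$ is antisymmetric, $\dot\mu=\mathbb E(F-F_0)(\tilde X,X)$. We also use the elementary inequality

$$
(u-u_1)\cdot(|u|^su-|u_1|^su_1)\ge\tfrac12(|u|^s+|u_1|^s)|u-u_1|^2,\qquad s\ge0. \tag{A.2}
$$

**Moments.** Let $\xi=X-\mu$ and $m_n=\mathbb E|\xi|^n$. In Itô's formula for $\dot m_n$, symmetrize the contribution of $F_0$ between $X$ and $\tilde X$. By (A.2) and Jensen's inequality, it is at most

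$$
-cn\,\mathbb E\big[|\xi-\tilde\xi|^{2p}|\xi|^{n-2}\big]\le-cn\,m_{n+2p-2}.
$$

By (A.1) and Hölder's inequality, $F-F_0$ and $\dot\mu$ contribute at most $C\eta n(m_{n-1}+m_{n+2p-2})$. For small $\eta_0$, therefore,

$$
\dot m_n\le-cn\,m_{n+2p-2}+Cn\,m_{n-1}+Cn^2m_{n-2},
$$

with constants independent of $n$. The right side is negative when $m_n^{1/n}\ge\Lambda_0n^{1/(2p)}$, for a suitable $\Lambda_0$. Thus $\mathcal P_\Lambda$ is invariant.

**Existence.** By (A.1), $F(y,x)\cdot x\le C(1+|y|^{2p})$. Replace $\rho_t$ in (6) by a given continuous curve of laws with bounded $2p$-th moments. The resulting equation has a locally Lipschitz drift and a non-explosive solution with all moments bounded. On a short interval, the map from the given curve to the curve of laws of this solution preserves a bound on the $2p$-th moment. It is continuous and compact for the uniform $2p$-Wasserstein distance, by the higher moment bounds. Schauder's theorem gives a local solution, and the estimate above extends it to all times.

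**Uniqueness and continuity.** We use a truncation as in [18]. Drive two solutions $X,X^*$ by the same noise, and let $u=\mathbb E|X-X^*|^2$. By (A.1), the relevant Lipschitz constant is at most

$$
C(1+|X-\tilde X|+|X^*-\tilde X^*|)^{2p-1},
$$

which has an exponential tail by (7). Splitting at the level $C\log(1/u)$ gives $\dot u\le Cu\log(1/u)$ for $u\le1/2$. Osgood's lemma completes (a).

**No noise.** Put $z=X-\tilde X$. Since $\|\xi\|_{2j}\le\|z\|_{2j}$, both $\mathbb E(|z|^{2j-1}|\xi|)$ and $\sqrt{m_2}\,\mathbb E|z|^{2j-1}$ are at most $\mathbb E|z|^{2j}$. For $T=0$ and small $\eta_0$, this gives

$$
\dot m_2\le-c\,\mathbb E[V'(q)|z|^2]\le-c\sqrt{m_2}\,\mathbb E[V'(q)|z|].
$$

The first bound implies $\dot m_2\le-cm_2^p$, so $m_2\to0$. The second, together with (A.1), gives $|\dot\mu|\le-C\eta\,\frac d{dt}\sqrt{m_2}$. This proves (b). ∎

## Appendix B. Derivation of the equation for the centroid

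Write $\langle z\rangle=(1+|z|)^{2p-1}$. Constants in $O(\cdot)$ are independent of $k,\ell,a$ and $t$. The notation $A\lesssim B$ means $A\le C\ell^{c_0}B$, where the exponent $c_0$ does not depend on $m$. Only finitely many exponents occur, and we take $m$ larger than all of them.

For $\bar\psi=|x|^2/2+\delta w$, the divergence is $q+\delta E(y,x)$, where

$$
E(y,x)=w(x)-w(y)-\nabla w(y)\cdot z.
$$

The cost is a polynomial in $\delta$. Its first-order coefficient is $U_1=U_1^x+U_1^y$, and its second-order coefficient is $U_2$, where

$$
\begin{aligned}
U_1^x&=V'(q)\,[(1-\lambda)w(x)+\lambda z\cdot\nabla w(x)],\\
U_1^y&=-V'(q)\,[(1-\lambda)w(y)+z\cdot\nabla w(y)],\\
U_2&=\tfrac12V''(q)\,[E(y,x)^2+\lambda E(x,y)^2].
\end{aligned}
$$

Put $F_j=-\nabla_xU_j$. Then $|F_j|+|\nabla F_j|\lesssim\langle z\rangle$, and the higher coefficients obey the same bound. By (13), the true force is

$$
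F=F_0+\delta F_1+\delta^2F_2+O(\delta^2\langle z\rangle). \tag{B.1}
$$

The remainder will be negligible because the effect we seek has size $\delta^2k^2$.

**Step 1: an almost stationary state.** Fix $t\ge\ell$ and $a=\mu(t)$. Define

$$
u(x)=\int U_1^x\,g_a(y)\,dy=(1-\lambda)\Gamma(x-a)w(x)+\lambda\nabla\Phi(x-a)\cdot\nabla w(x),
$$

and let $\pi$ be the probability density proportional to $g_ae^{-\delta u/T}$. We have $|u|\le Ck\langle x-a\rangle$, while $g_a\le Ce^{-c|x-a|^{2p}}$. Thus $\pi$ has a uniformly bounded density and uniformly bounded moments about $a$.

By (14), $\int ug_a=O(\delta)$. Expanding the exponential gives, for each fixed $n$,

$$
\int(1+|x-a|)^n\,\big|\pi-g_a(1-\delta u/T)\big|\,dx\lesssim\delta^2. \tag{B.2}
$$

Since $V$ is a polynomial, (14) also gives

$$
\int(y-a)u\,g_a\,dy=O(\delta),\qquad \int F_0(y,x)u(y)g_a(y)\,dy=O(\delta\langle x-a\rangle),
$$

$$
\int F_1(y,x)g_a(y)\,dy=-\nabla u(x)+O(\delta\langle x-a\rangle). \tag{B.3}
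$$

The polynomials involved have degree at most $4p-2$. By (8), $T\nabla\log\pi=\int F_0g_a\,dy-\delta\nabla u$. Combining these relations, the residual

$$
r(x)=\int F(y,x)\pi(y)\,dy-T\nabla\log\pi(x)
$$

and the mean of $\pi$ satisfy

$$
|r(x)|\lesssim\delta^2\langle x-a\rangle,\qquad \Big|\int x\pi\,dx-a\Big|\lesssim\delta^2. \tag{B.4}
$$

**Step 2: the community is close to this state.** On $[t-\ell,t]$, let $Z$ be the stationary solution of

$$
dZ=T\nabla\log\pi(Z)\,ds+\sqrt{2T}\,dB,
$$

driven by the same noise as $X$. Put $\Delta=X-Z$ and $\sigma^2=\mathbb E|\Delta-\mathbb E\Delta|^2$. Since $|\dot\mu|\lesssim\delta$, (B.4) gives $|\mathbb E\Delta_s|\lesssim\delta$ throughout the interval. At its end we have the better bound $|\mathbb E\Delta_t|\lesssim\delta^2$. Moreover,

$$
\frac12\frac{d\sigma^2}{ds}=\mathbb E\big[(\Delta-\mathbb E\Delta)\cdot\big(F(\tilde X,X)-F(\tilde Z,Z)+r(Z)\big)\big]. \tag{B.5}
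$$

By symmetrization and (A.2), $F_0$ contributes at most

$$
-c\,\mathbb E\big[|Z-\tilde Z|^{2p-2}|\Delta-\tilde\Delta|^2\big].
$$

The weight may vanish at short distances, but the spread of $\pi$ compensates for this, as in the theory of granular media [19]. Choose $r_0>0$ such that every ball of radius $r_0$ has $\pi$-mass at most $1/4$. A third independent copy $(\hat Z,\hat\Delta)$ has $\hat Z$ farther than $r_0$ from both $Z$ and $\tilde Z$ with conditional probability at least $1/2$. On this event use $|\Delta-\tilde\Delta|^2\le2|\Delta-\hat\Delta|^2+2|\tilde\Delta-\hat\Delta|^2$. Averaging gives

$$
\sigma^2\le4\,\mathbb E\big[\mathbf 1_{|Z-\tilde Z|>r_0}|\Delta-\tilde\Delta|^2\big].
$$

Hence $F_0$ contributes at most $-c\sigma^2$ to (B.5).

For $j=1,2$ we have

$$
\|F_j(\tilde X,X)-F_j(\tilde Z,Z)\|_2\lesssim\|\Delta\|_2+\delta^2. \tag{B.6}
$$

To see this, use the gradient bound on the event $\langle X-\tilde X\rangle+\langle Z-\tilde Z\rangle\le\ell$. By the moment bounds, its complement has probability $O(\ell^{-n})$ for every $n$.

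Inserting (B.1), (B.4) and (B.6) into (B.5) yields

$$
\frac{d\sigma^2}{ds}\le-2c\sigma^2+C\ell^{c_0}(\delta\sigma^2+\delta^2\sigma)\le-c\sigma^2+C\ell^{2c_0}\delta^4.
$$

The initial value of $\sigma$ is bounded, and $e^{-c\ell}\le\delta^4$ for large $\ell$. Therefore

$$
\|X_t-Z_t\|_2\lesssim\delta^2. \tag{B.7}
$$

**Step 3: the velocity.** The force $F_0$ does not contribute to $\dot\mu$. In the other terms, (B.6) and (B.7) allow us to replace $\rho_t$ by $\pi$. Using (B.2), we obtain

$$
\dot\mu(t)=\delta\iint F_1g_ag_a+\delta^2(I_1+I_2+I_3)+O(\delta^2),
$$

where

$$
I_1=\iint F_2\,g_ag_a,\qquad I_2=-\frac1T\iint F_1u(x)\,g_ag_a,\qquad I_3=-\frac1T\iint F_1u(y)\,g_ag_a.
$$

The first term equals $\delta\iint U_1\nabla g_a(x)g_a(y)$. It is $O(\delta^2)$ by (14), since $\nabla g=-\theta g\nabla\Phi$.

For every fixed polynomial $P$,

$$
\int P(x-a)\,\nabla w\otimes\nabla w\;g_a\,dx=k^2\int P(x-a)\,R\,g_a\,dx+O(k). \tag{B.8}
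$$

Indeed, $\nabla w=-\sqrt2k\sum_jA_je_j\sin(ke_j\cdot x)+O(1)$, and each oscillating product gains a factor $1/k$ on integration by parts. Terms containing $w^2$ or $w\nabla w$ are $O(k)$ directly.

Put $\mathsf G=\frac12(V''(q)\,z\otimes z)*g=\frac12(\nabla^2\Phi-\Gamma I)$. In the single integrals over $\xi$ below, $R$ is evaluated at $a+\xi$.

For $I_1$, write $I_1=\iint U_2\nabla g_a(x)g_a(y)$. By (B.8), we may replace $E(y,x)^2$ by $k^2z\cdot R(y)z$ and $E(x,y)^2$ by $k^2z\cdot R(x)z$. This gives

$$
(I_1)_\alpha=k^2\int R:[g\,\partial_\alpha\mathsf G+\lambda\mathsf G\,\partial_\alpha g]\,d\xi+O(k).
$$

For $I_2$, (B.3) and an integration by parts give

$$
I_2=-\frac1{2T}\int u^2\nabla g_a\,dx+O(k)=-\frac{\lambda^2k^2}{2T}\int(\nabla\Phi\cdot R\nabla\Phi)\,\nabla g\,d\xi+O(k).
$$

For $I_3$, write $I_3=-T^{-1}\iint U_1\nabla g_a(x)\,u(y)g_a(y)$. The part $U_1^x$ contributes $O(\delta k)$ by (14). In the part $U_1^y$, use

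$$
\int V'(q)z_\beta\,\partial_\alpha g_a(x)\,dx=-\partial_\alpha\partial_\beta\Phi(y-a)
$$

and (B.8). The result is

$$
I_3=-\frac{\lambda k^2}T\int\nabla^2\Phi\,R\,\nabla\Phi\;g\,d\xi+O(k).
$$

Since $\mathsf H=\mathsf G-\frac\lambda{2T}\nabla\Phi\otimes\nabla\Phi$, the three terms add up to $k^2v_R(a)+O(k)$. This proves (15). ∎

## Appendix C. Every vector field can be approximated by a stress

We prove Lemma 3 together with the version needed for Theorem 5. For Lemma 3, omit $\xi_\perp$ and put $Y=1$.

By (11), $\mathsf H=h\,\xi\otimes\xi+h_0I$, where

$$
h=\tfrac12\big(\Phi''-\lambda\Phi'^2/T\big),\qquad h_0=\tfrac12(\Phi'-\Gamma).
$$

These are polynomials in $s=|\xi|^2/2$. The leading terms of $h_0$ cancel, so it has degree at most $p-2$ and vanishes if $p=1$. If $\lambda\ne0$, then $h$ has degree $2p-2$ and its leading coefficient has the sign of $-\lambda$. If $\lambda=0$ and $p\ge2$, then $h$ has degree $p-2$ and positive leading coefficient.

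For a symmetric $d\times d$ matrix $S$, define

$$
K_S(\xi_\parallel)=\int\big[g\nabla_\parallel(S:\mathsf H)+\lambda(S:\mathsf H)\nabla_\parallel g\big]Y^2\,d\xi_\perp,
\qquad
\mathcal L_\omega S=\int K_S\sin(\omega\cdot\xi_\parallel)\,d\xi_\parallel.
$$

The kernel $K_S$ is odd and has at least Gaussian decay. Thus the stress $Y^2S$ produces no drift in $x_\parallel$, and the stress $Y^2S\sin(\omega\cdot x_\parallel+\vartheta)$ produces $\cos(\omega\cdot a+\vartheta)\,\mathcal L_\omega S$. We claim that $\mathcal L_\omega$ is onto $\mathbb R^d$ for a dense set of $\omega$.

**The direction along $\omega$.** For $S=I$ we have $K_I=\xi_\parallel\int g\,\Xi\,Y^2d\xi_\perp$, where

$$
\Xi=h'|\xi_\parallel|^2+2h+d\,h_0'-\lambda\theta\Phi'\big(h|\xi_\parallel|^2+d\,h_0\big).
$$

This is positive for large $|\xi_\parallel|$, uniformly in $\xi_\perp$. If $\lambda\ne0$, the term $-\lambda\theta\Phi'h|\xi_\parallel|^2$ is at least $cs^{3p-3}|\xi_\parallel|^2$, and the rest is $O(s^{2p-2})$. If $\lambda=0$, then $h'\ge0$ and $2h+d\,h_0'>0$ for large $s$.

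Hence $K_I$ is a non-zero radial vector field. Its sine transform is $\mathcal L_\omega I=\gamma(|\omega|^2)\,\omega$, with $\gamma$ entire and not identically zero.

**The directions across $\omega$.** Let $e\perp\omega$ be a unit vector and $S_e=e\otimes\omega+\omega\otimes e$. Then $S_e:\mathsf H=2h\,(e\cdot\xi_\parallel)(\omega\cdot\xi_\parallel)$. Integrating by parts in the direction $e$ gives

$$
e\cdot\mathcal L_\omega S_e=-2(1-\lambda)\int f\,(e\cdot\xi_\parallel)^2(\omega\cdot\xi_\parallel)\sin(\omega\cdot\xi_\parallel)\,d\xi_\parallel,
\qquad f=\int g'h\,Y^2d\xi_\perp.
$$

The radial function $f$ is non-zero, since $g'h=-\theta\Phi'hg$ has a fixed sign for large $s$. Write its Fourier transform as $\hat f(|\omega|^2/2)$, with $\hat f$ entire. Differentiating the transform three times shows that

$$
e\cdot\mathcal L_\omega S_e=-2(1-\lambda)\,|\omega|^2\,\hat f''(|\omega|^2/2).
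$$

The function $\hat f$ is non-zero and tends to zero at $+\infty$, so it is not affine. As $\lambda\ne1$, the right side vanishes only for a discrete set of $|\omega|$. For other values, the linear map sending $e\in\omega^\perp$ to the projection of $\mathcal L_\omega S_e$ on $\omega^\perp$ is invertible. Together with the previous paragraph, this proves the claim.

**Choice of amplitudes.** Trigonometric polynomials with frequencies in a dense set are dense in $C(Q)$, by the Stone–Weierstrass theorem. So there is a symmetric trigonometric polynomial $S(x_\parallel)$ whose stress $Y^2S$ produces a drift as close to $v$ as we wish.

Let the $e_j$ be the coordinate vectors and the sums of two distinct coordinate vectors. The matrices $e_j\otimes e_j$ form a basis of the symmetric matrices, so $S=\sum_js_je_j\otimes e_j$ with trigonometric polynomials $s_j$. Put $A_j=b+s_j/(2b)$ for a constant $b$. Then $A_j^2=b^2+s_j+O(b^{-2})$. The constant term produces no drift, and the error is uniformly small for large $b$. ∎

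## Appendix D. Proof of Proposition 6

Let $X^i$ be independent solutions of (6), with the same initial values and noises as the agents $x^i$. Apply (7), with $n$ of order $\log N$, on a time grid of mesh $1/N$, and bound the increments between grid points by their eighth moments. With probability tending to one, all the $X^i$ then stay in a ball of radius $r_N=C(\log N)^{1/(2p)}$ up to time $t_1$.

Consider the sampling errors

$$
\zeta_i=\frac1N\sum_jF(X^j,X^i)-\int F(y,X^i)\rho_t(dy).
$$

Given $X^i$, this is an average of independent centred terms, apart from the term $j=i$. Hence $\mathbb E|\zeta_i|^8\le CN^{-4}$. It follows that $\max_i\int_0^{t_1}|\zeta_i|\,dt\le N^{-1/4}$ with probability at least $1-C/N$.

To choose the observables, draw the $2^M$ values $\phi(s)$ independently from $P_0$, which has all exponential moments. By the law of large numbers, $2^{-M}\sum_se^{x\cdot\phi(s)}$ converges almost surely to $Z(x)$, with two derivatives, on compact sets. Fix $M$ and a realization whose force differs from $F$ by at most $N^{-1/4}$ on the ball of radius $r_N+1$.

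On that ball, (A.1) bounds the Lipschitz constant of $F$ by $C(\log N)^{1-1/(2p)}$. Gronwall's inequality, applied up to the first exit of an agent, gives

$$
\max_i|x^i-X^i|\le N^{-1/4+o(1)}.
$$

For large $N$ no exit therefore occurs before $t_1$. Finally, $N^{-1}\sum_iX^i$ converges to $\mu$ uniformly on $[0,t_1]$, by the law of large numbers for continuous paths. ∎
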